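# Identifying the Relevant Nodes in Conditional Gaussian Distributions Requires Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that any method based on independence tests needs $2^{n-3}$ tests in the worst case to identify the nodes relevant to a target in a conditional Gaussian distribution over $n$ nodes. The bound is tight up to a factor $2+o(1)$. It holds with a single discrete node and identity covariance, and also with two discrete nodes that have ten joint states, even if composition is assumed. We also show that, under each subset of the assumptions of Peña et al. (2006), the number of tests needed is either $O(n^2)$ or $\Theta(2^n)$, and we determine which.

## 1 INTRODUCTION

A node is relevant to a set of targets if it depends on them given some set of other nodes. Peña et al. (2006) show that the relevant nodes can be found with $O(n^2)$ independence tests, assuming strict positivity, composition and weak transitivity. They leave open the extension to conditional Gaussian (CG) distributions, and name the failure of composition as the obstacle.

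We prove that no efficient method based on independence tests covers the CG distributions, or even those that satisfy composition. With one discrete node and $r$ relevant nodes, it can take $2^{r-1}$ tests to discard a single node safely (Theorem 2). This holds for adaptive tests between arbitrary sets, even if they may fix the values of the conditioning nodes. It is essentially optimal, since $2^r+O(r\log n)$ tests always suffice (Theorem 1). For ordinary tests, a binary target and one five-state node already force exhaustive search (Theorem 3). In contrast, $n^2$ tests suffice if every discrete node is a target (Theorem 4). We then determine how far the original assumptions can be relaxed. Weak transitivity together with either of the other two is enough, and every other choice costs at least $2^{n-3}$ tests (Theorem 7).

The closest earlier result is due to Nilsson et al. (2007). For each set $\mathbf S$, they exhibit a strictly positive distribution in which a given node depends on the target given $\mathbf S$ and given no other set, and they conclude that exhaustive search is needed. Such examples constrain only the methods that test this node against the target. Tests between other nodes may reveal $\mathbf S$, and the same pattern occurs in Gaussian distributions, where the problem is easy (see section 5). Our task is to make all the other tests uninformative. We build on an example of Geiger and Heckerman (1993), in which a node records two independent variables without making them relevant to each other. They also prove that relevance reduces to connectivity in regular Gaussian and strictly positive binary distributions. Korhonen et al. (2024), Zhang et al. (2024) and Franquesa Monés et al. (2026) give lower bounds on the number of tests for learning or verifying a graph. They assume faithfulness, under which our problem is easy.

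## 2 PRELIMINARIES

Let $\mathbf U$ be a set of $n\ge4$ random variables, called nodes, and let $\mathbf T\subseteq\mathbf U$ be a non-empty set of targets. Our lower bounds use a single target $T$. A node $X\notin\mathbf T$ is relevant if $X\not\perp\mathbf T|\mathbf Z$ for some $\mathbf Z\subseteq\mathbf U\setminus\mathbf T\setminus\{X\}$. Let $\mathbf R$ denote the set of relevant nodes. In independence statements, the sets are disjoint and juxtaposition denotes union.

We use symmetry, decomposition, weak union and contraction, which hold in every distribution (Pearl 1988). Peña et al. (2006) consider four further assumptions.

- *Strict positivity:* The probability function or density is positive everywhere.
- *Composition:* $\mathbf A\perp\mathbf B|\mathbf Z$ and $\mathbf A\perp\mathbf C|\mathbf Z$ imply $\mathbf A\perp\mathbf{BC}|\mathbf Z$.
- *Weak transitivity:* For a single node $V$, $\mathbf A\perp\mathbf B|\mathbf Z$ and $\mathbf A\perp\mathbf B|\mathbf ZV$ imply $\mathbf A\perp V|\mathbf Z$ or $V\perp\mathbf B|\mathbf Z$.
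- *No context-specific independencies:* Whether $\mathbf A$ and $\mathbf B$ are independent given $\mathbf Z=\mathbf z$ is the same for all possible values $\mathbf z$.

A distribution is CG if its continuous nodes are jointly Gaussian given each state of its discrete nodes (Lauritzen and Wermuth 1989). We require all these states to have positive probability and all covariance matrices to be non-singular, so CG distributions are strictly positive. We always use the continuous versions of the densities.

A test asks whether $\mathbf A\perp\mathbf B|\mathbf Z$, for non-empty $\mathbf A$ and $\mathbf B$, and is answered without error. A method knows the targets, the state spaces and the family of the distribution, and learns everything else through tests. It may be adaptive and use unlimited computation.

A *hard collection of size $N$* consists of distributions $p_*,p_1,\dots,p_N$ on one state space such that

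1. some node is irrelevant in $p_*$ and relevant in every $p_j$, and
2. each test distinguishes $p_*$ from at most one $p_j$.

If a method identifies $\mathbf R$ with probability at least $1-\delta$ in each of these distributions, then it performs at least $(1-2\delta)N$ tests in expectation on $p_*$. The argument is standard. Run the method on $p_*$ and $p_j$ with the same random bits. The outputs differ with probability at least $1-2\delta$, and then the run on $p_*$ contains a test that distinguishes the two. Now sum over $j$. In particular, a deterministic method needs $N$ tests. If the distributions have no context-specific independencies, the bound also covers tests that fix the values of some conditioning nodes, because these give the same answers as ordinary tests.

## 3 THE COST OF IDENTIFYING THE RELEVANT NODES

We first give the upper bound against which the lower bounds should be measured.

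**Theorem 1** *In any distribution with $r$ relevant nodes, $\mathbf R$ can be identified with at most $2^{\min(r,n-2)}+r(1+\lceil\log_2 n\rceil)$ tests, without knowing $r$.*

**Proof:** Start with $\mathbf K=\emptyset$ and $\mathbf J=\mathbf U\setminus\mathbf T$. While $\mathbf J\ne\emptyset$ and some $\mathbf Z\subseteq\mathbf K$ is unmarked, test $\mathbf J\perp\mathbf T|\mathbf Z$. If it holds, mark $\mathbf Z$. Otherwise, list $\mathbf J$ as $V_1,V_2,\dots$ and find by binary search the least $i$ with $V_1\dots V_i\not\perp\mathbf T|\mathbf Z$. By contraction, $V_i\not\perp\mathbf T|\mathbf ZV_1\dots V_{i-1}$, so $V_i$ is relevant. Move it from $\mathbf J$ to $\mathbf K$.

By decomposition, $\mathbf J\perp\mathbf T|\mathbf Z$ remains true for each marked $\mathbf Z$ as $\mathbf J$ shrinks. At termination, the nodes in $\mathbf J$ are therefore irrelevant by weak union and decomposition, and $\mathbf K=\mathbf R$. All the marked sets lie within one set of at most $\min(r,n-2)$ nodes, and there are $r$ binary searches. □

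The next theorem shows that one discrete node makes this search unavoidable.

**Theorem 2** *For $2\le r\le n-2$, there is a hard collection of size $2^{r-1}$ whose members are CG with one discrete node, a continuous target and identity covariance matrices. They satisfy composition and have no context-specific independencies. Exactly $r$ nodes are relevant in $p_*$, and all the non-target nodes are relevant in the other members.*

**Proof:** Let $m=r-1$. The nodes are a discrete node $D$, the target $T$, a set $\mathbf Y=\{Y_1,\dots,Y_m\}$ and a non-empty set $\mathbf X$. We join $\mathbf X$ to $T$ by a chain of hidden bits in which each $Y_i$ acts as a switch. Each $Y_i$ also carries information on both ends of the chain, which hides the switch from the tests.

We first construct the densities of the $Y_i$. Let $\varphi$ be the standard Gaussian density and, for a polynomial $P(w)$, let $L(P)=\int P(e^y)\varphi(y)\,dy$. Put
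$$F(w)=\sum_{i=0}^{6}w^{12i},\qquad G(w)=\sum_{j=0}^{3}w^{3j}.$$
Below, $a,b\in\{0,1\}$ and $s\in\{0,1,2\}$. The three linear equations $L(FQw^s)=0$ have a solution $Q\ne0$ in the span of the four monomials of $G$. Scale it so that its coefficients lie in $(-1,1)$, and put $G_b=G+(-1)^bQ$. Likewise, the six equations $L(PG_bw^s)=0$ have a solution $P\neq0$ in the span of the seven monomials of $F$. Scale it in the same way, and put $F_a=F+(-1)^aP$. Then
$$L(F_aG_bw^s)=L(FG_bw^s)=L(FGw^s)=:c_s>0$$
does not depend on $a$ or $b$. Moreover, $c_0c_2>c_1^2$ by the Cauchy–Schwarz inequality. Define the densities
$$k_{abs}(y)=\frac{F_a(e^y)\,G_b(e^y)\,e^{sy}\,\varphi(y)}{c_s}.\tag{1}$$
Since $e^{jy}\varphi(y)\propto\varphi(y-j)$, each $k_{abs}$ is a mixture, with positive weights, of the Gaussians $\mathcal N(3j+s,1)$ for $j=0,\dots,27$.

These twelve densities are linearly independent. Indeed, $Q$ is not a multiple of $G$ because $L(FQ)=0<L(FG)$, and $P$ is not a multiple of $F$ because $L(PG_0)=0<L(FG_0)$. So $G_0,G_1$ are linearly independent, and so are $F_0,F_1$. As the exponents $12i+3j+s$ with $j\le3$ and $s\le2$ are distinct, the coefficient vectors of the $F_aG_bw^s$ are tensor products of linearly independent vectors.

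We now define the distributions. Let $H=(H_0,\dots,H_{m+1})$ be a vector of bits and put $s_i=H_{i-1}+H_i\in\{0,1,2\}$. Given $H$, the continuous nodes are independent, with
$$X\sim\mathcal N(H_0,1)\ \text{ for }X\in\mathbf X,\qquad T\sim\mathcal N(H_{m+1},1),\qquad Y_i\sim k_{H_0H_{m+1}s_i}.$$
The node $D$ records $H$ and the mixture component from which each $Y_i$ is drawn. In $p_*$, $H$ is uniform. For each $\mathbf S\subseteq\mathbf Y$, let
$$p_{\mathbf S}(H)\propto c_{s_{m+1}}\prod_{Y_i\notin\mathbf S}c_{s_i}.\tag{2}$$
All these distributions are CG with identity covariance matrices.

We next find their independencies, given an arbitrary value $\mathbf z$ of the conditioning set $\mathbf Z$. If $D\in\mathbf Z$, every statement holds. Let $D\notin\mathbf Z$. Every state of $D$ then has positive probability given $\mathbf z$. Since the mean of each continuous node varies with $D$, every statement with $D$ on one side fails.

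Call $H_0$ the label of each $X\in\mathbf X$, $H_{m+1}$ the label of $T$, and $(H_0,H_{m+1},s_i)$ the label of $Y_i$. For continuous nodes $V,V'\notin\mathbf Z$, summing over the values of their labels gives
$$p(v,v'|\mathbf z)-p(v|\mathbf z)p(v'|\mathbf z)=\sum_{\ell,\ell'}\big[p(\ell,\ell'|\mathbf z)-p(\ell|\mathbf z)p(\ell'|\mathbf z)\big]\,p(v|\ell)\,p(v'|\ell').$$
By linear independence, $V$ and $V'$ are independent given $\mathbf z$ iff their labels are. Labels that share a bit are dependent. This leaves only the pairs formed by $T$ and a node in $\mathbf X$.

By (1) and (2), the distribution of $H$ given $\mathbf z$ is proportional to $\prod_{i=1}^{m+1}c_{s_i}^{\,e_i}$ times positive factors that each involve one bit. In $p_{\mathbf S}$,
$$e_i=1[Y_i\notin\mathbf S]-1[Y_i\in\mathbf Z]\ \text{ for }i\le m,\qquad e_{m+1}=1,$$
whereas $e_{m+1}=0$ in $p_*$. The $2\times2$ table of $(H_0,H_{m+1})$ given $\mathbf z$ is thus a product of positive diagonal matrices and the matrices
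$$\begin{pmatrix}c_0^{e_i}&c_1^{e_i}\\c_1^{e_i}&c_2^{e_i}\end{pmatrix}.$$
As $c_0c_2>c_1^2$, such a matrix is singular iff $e_i=0$. Hence $H_0$ and $H_{m+1}$ are independent given $\mathbf z$ iff some $e_i$ vanishes. This always happens in $p_*$, and it happens in $p_{\mathbf S}$ iff $\mathbf Z\cap\mathbf Y\ne\mathbf S$.

Up to symmetry, the statements that hold in $p_{\mathbf S}$ are therefore those with $D\in\mathbf Z$ and
$$\mathbf A\perp T|\mathbf Z\quad\text{with }\mathbf A\subseteq\mathbf X\text{ and }\mathbf Z\cap\mathbf Y\neq\mathbf S.$$
The list for $p_*$ is the same without the last condition. The lists are closed under composition and do not depend on $\mathbf z$. A test distinguishes $p_*$ from $p_{\mathbf S}$ only if $\mathbf Z\cap\mathbf Y=\mathbf S$. Finally, $\mathbf R=\mathbf Y\cup\{D\}$ in $p_*$ and $\mathbf R=\mathbf U\setminus\{T\}$ in $p_{\mathbf S}$. □

Taking $r=n-2$ gives the bound $2^{n-3}$. Smaller values of $r$ show that settling for a superset of $\mathbf R$ does not help. A deterministic method that never discards a relevant node, and performs fewer than $2^{r-1}$ tests on $p_*$, must keep every node. So a method with polynomially many tests may have to keep all $n$ nodes when only about $\log^2 n$ are relevant.

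The node $D$ above has exponentially many states. For ordinary tests, ten discrete states are enough.

**Theorem 3** *There is a hard collection of size $2^{n-3}$ whose members are CG, satisfy composition, and have only two discrete nodes: a binary target $T$ and a node $W$ with five states.*

**Proof:** Let $m=n-3$ and $\mathbf Y=\{Y_1,\dots,Y_m\}$, and let $\boldsymbol\Gamma=\mathbf Y\cup\{X\}$ be the continuous nodes. Take the following independent variables: $T$ uniform on $\{-1,1\}$, $\sigma\in\{-1,1\}$ with $p(\sigma=1)=2/3$, $\tau\in\{0,1,2\}$ with positive probabilities, and standard Gaussians $E_0,\dots,E_{m+1}$. Put $W=\tau\sigma T$. Fix $\lambda>0$. For $\mathbf S\subseteq\mathbf Y$ with $|\mathbf S|=k$, define $p_{\mathbf S}$ as follows.

- If $\tau=0$, then $Y_i=E_0+E_i$ and $X=E_0+E_{m+1}$.
- If $\tau=1$, then $Y_i=\sigma+E_i$ and $X=E_{m+1}$.
- If $\tau=2$, list $\boldsymbol\Gamma$ as $V_1,\dots,V_{m+1}$ with $\mathbf S$ first and $X$ last. Put $M_0=\sigma$ and $M_i=\lambda E_i$ for $1\le i\le k$, and let
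$$V_i=M_i-M_{i-1}\ \ (i\le k),\qquad V_j=M_k+(E_{k+1}+\dots+E_j)/\lambda\ \ (j>k).\tag{3}$$

In $p_*$, the case $\tau=2$ is treated like $\tau=1$. The pair $(T,W)$ determines $\tau$, and it determines $\sigma$ unless $\tau=0$, in which case $\sigma$ is not used. So the distributions are CG.

We first show that, in (3) and for $\mathbf Z\subseteq\mathbf Y$,
$$X\perp\sigma|\mathbf Z\quad\text{iff}\quad\mathbf Z\ne\mathbf S.\tag{4}$$
If $\mathbf Z$ contains some $V_j$ with $j>k$, take the largest such $j$. Then $X-V_j$ is independent of $(\sigma,\mathbf Z)$, so the statement holds. If $\mathbf Z$ omits some $V_i$ with $i\le k$, it holds because $(\sigma,V_1,\dots,V_{i-1})$ and $(V_{i+1},\dots,V_{m+1})$ are independent. If $\mathbf Z=\mathbf S$, it fails because $X$ equals $\sigma+V_1+\dots+V_k$ plus independent noise, and both values of $\sigma$ remain possible.

We now go through all pairs of nodes.

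(a) $T\perp\boldsymbol\Gamma$, since $\boldsymbol\Gamma$ is a function of $\tau$, $\sigma$ and the $E_i$.

(b) Given $W=0$, $T$ is independent of $\boldsymbol\Gamma$. Given $W=w\ne0$, we have $\tau=|w|$ and $T=\operatorname{sign}(w)\sigma$, and $\sigma$ keeps its distribution. The state $w=1$ shows that $Y_i\not\perp T|\mathbf ZW$ for every $\mathbf Z$. By (4), $X\perp T|\mathbf ZW$ holds in $p_{\mathbf S}$ iff $\mathbf Z\ne\mathbf S$. It always holds in $p_*$.

(c) $W\not\perp T|\mathbf Z$ for every $\mathbf Z$. Otherwise (a), contraction and decomposition give $W\perp T$, whereas $p(T=1|W=1)=2/3$.

For the remaining pairs, we use that the functions $e^q$ are linearly independent as $q$ ranges over the polynomials without constant term. To see this, restrict a finite linear combination to a generic line through the origin and compare growth rates.

(d) $V\not\perp V'|\mathbf Z$ for all $V,V'\in\boldsymbol\Gamma$ and every $\mathbf Z$. Given $\tau=0$ and $t$ other continuous nodes, their covariance is $1/(t+1)$. This settles the case $W\in\mathbf Z$. If $W\notin\mathbf Z$, we may assume $T\notin\mathbf Z$ by (a). Independence would mean $p(v,v',\mathbf z)p(\mathbf z)=p(v,\mathbf z)p(v',\mathbf z)$. Both sides are positive combinations of functions $e^q$. The component $\tau=0$ contributes to the left side an exponent that contains $vv'$, and no exponent on the right side does.

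(e) $V\not\perp W|\mathbf Z$ for all $V\in\boldsymbol\Gamma$ and every $\mathbf Z$. Given $\mathbf Z$ and $W=0$, $V$ is Gaussian with variance greater than one. Given $\mathbf Z$ and $W=1$, it is a finite mixture of Gaussians with variance one.

By decomposition, the statements that hold in $p_{\mathbf S}$ are, up to symmetry, exactly
$$T\perp\mathbf A|\mathbf Z\ \text{ with }\mathbf A,\mathbf Z\subseteq\boldsymbol\Gamma,\qquad\text{and}\qquad T\perp X|\mathbf ZW\ \text{ with }\mathbf Z\subseteq\mathbf Y,\ \mathbf Z\ne\mathbf S.$$
In $p_*$, exactly one more statement holds, namely $T\perp X|\mathbf SW$. Hence the collection is hard. The two premises of composition can hold together only if both are of the first kind with common side $T$, and then the conclusion follows from (a). □

Both theorems use exactly one discrete node that is not a target. The following theorem shows that such a node is necessary. It assumes neither composition nor weak transitivity.

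**Theorem 4** *Let $p$ be CG with discrete nodes $\boldsymbol\Delta\subseteq\mathbf T$. Join two continuous nodes $V,V'$ if $V\not\perp V'|\boldsymbol\Delta$, and let $\mathbf K$ be the connected component of a node $X\notin\mathbf T$. Then $X$ is irrelevant iff $\mathbf K$ contains no target and every set of one or two nodes in $\mathbf K$ is independent of $\boldsymbol\Delta$. Hence $n^2$ tests identify $\mathbf R$.*

**Proof:** Call a set of continuous nodes stable if it has the same distribution in every state of $\boldsymbol\Delta$. A set is stable iff its subsets of one or two nodes are. In each state, $\mathbf K$ is independent of the other continuous nodes. So if $\mathbf K$ is stable then $\mathbf K\perp\mathbf U\setminus\mathbf K$, which proves sufficiency.

Let $X$ be irrelevant. By weak union and decomposition, $X\perp\boldsymbol\Delta|\mathbf Z$ for every set $\mathbf Z$ of other continuous nodes. Thus the regression of $X$ on $\mathbf Z$, including its intercept and residual variance, is the same in every state. We use two facts.

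First, if $X\mathbf Z$ is stable and $V$ has a coefficient $\beta\ne0$ in the regression of $X$ on $\mathbf ZV$, then $X\mathbf ZV$ is stable. Indeed, $X$ is $\beta V$ plus a fixed affine function of $\mathbf Z$ plus independent noise of fixed variance. So the mean and variance of $V$ given $\mathbf Z$ are determined by those of $X$.

Second, let $V_0,\dots,V_l$ be jointly Gaussian, with two distinct nodes correlated iff they are consecutive. Then $V_0\not\perp V_l|V_1\dots V_{l-1}$, because the covariance submatrix with rows $V_0,\dots,V_{l-1}$ and columns $V_1,\dots,V_l$ is triangular with non-zero diagonal.

The set $\{X\}$ is stable. Let $\mathbf B\ni X$ be connected and stable, and let $V\notin\mathbf B$ be adjacent to it. Let $\mathbf Z$ be the interior of a shortest path from $X$ to $V$ within $\mathbf BV$. The covariance along the last edge is non-zero in some state, and those along the other edges are non-zero in every state. By the second fact, $X\not\perp V|\mathbf Z$ in that state. By the first, $X\mathbf ZV$ is stable. For any further $V'\in\mathbf B$, decomposition shows that $V$ or $V'$ has a non-zero coefficient in the regression of $X$ on $\mathbf ZVV'$. As $X\mathbf ZV$ and $X\mathbf ZV'$ are both stable, so is $X\mathbf ZVV'$. Hence $\mathbf BV$ is stable.

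By induction, $\mathbf K$ is stable, and so it is marginally Gaussian. If it contained a target, the second fact applied to a shortest path from $X$ to $\mathbf T$ would make $X$ relevant. □

## 4 DISCUSSION ON THE ASSUMPTIONS

Theorem 2 shows that weak transitivity cannot be dropped even if the other three assumptions are kept. We now ask what must be added to it. Strict positivity is enough. By Theorem 2 of Peña et al. (2006), a node is then relevant iff it is connected to a target in the graph that joins $V$ and $V'$ when $V\not\perp V'|\mathbf U\setminus\{V,V'\}$.

Composition is also enough. This is implicit in the soundness proof of Peña (2013), although the result there is stated for graphoids. We include a short proof.

**Theorem 5** *Let $p$ satisfy composition and weak transitivity. Then a non-target node is relevant iff it is connected to a target in the graph that joins the marginally dependent pairs.*

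**Proof:** By composition, the nodes that are not connected to a target are jointly independent of all the others, so they are irrelevant. Let $X_1,\dots,X_l$ be a shortest path from $X_1$ to $\mathbf T$. We show by induction on $j$ that $X_1\not\perp X_j|\mathbf Z$ for $\mathbf Z=\{X_2,\dots,X_{j-1}\}$. This is clear for $j=2$. By composition, $X_{j+1}\perp X_1\mathbf Z$. Hence $X_1\perp X_{j+1}|\mathbf Z$. Also $X_j\not\perp X_{j+1}|\mathbf Z$, as otherwise contraction and decomposition give $X_j\perp X_{j+1}$. Weak transitivity now yields $X_1\not\perp X_{j+1}|\mathbf ZX_j$. □

Since either companion can be dropped, one might hope that weak transitivity suffices alone. It does not. The proof uses additive secret sharing as in Ito et al. (1987).

**Theorem 6** *There is a hard collection of size $2^{n-3}$ whose members are discrete, satisfy weak transitivity and have no context-specific independencies.*

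**Proof:** Let the nodes be $X$, $T$ and $\mathbf Y=\{Y_1,\dots,Y_m\}$ with $m=n-2$. Sums of bits are taken modulo two. Let $\xi=(\xi_1,\dots,\xi_{m+1})$ be independent fair bits. The node $X$ consists of those with odd index, and $T$ of those with even index.

Each non-empty $\mathbf C\subseteq\mathbf Y$ has a secret $s_{\mathbf C}$. Using fresh randomness, give each node of $\mathbf C$ one bit, uniformly subject to these bits summing to $s_{\mathbf C}$. Also give each pair of nodes in $\mathbf Y$ a fresh common fair bit. The node $Y_i$ consists of all the bits it receives. In the distribution $q_*$, $s_{\mathbf C}=\xi_{|\mathbf C|}$. For each $\mathbf S\subseteq\mathbf Y$ of odd size $k$, the distribution $q_{\mathbf S}$ differs only in that $s_{\mathbf S}=\xi_k+\xi_{k+1}$.

An incomplete set of shares is uniform whatever the secret is. So the information that $\mathbf Z\subseteq\mathbf Y$ carries about $\xi$ is exactly the secrets of its subsets. These are equivalent to
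$$(\xi_1,\dots,\xi_{|\mathbf Z|}),\tag{5}$$
with one exception: in $q_{\mathbf S}$, the set $\mathbf S$ itself reveals $(\xi_1,\dots,\xi_{k-1},\xi_k+\xi_{k+1})$. A proper superset of $\mathbf S$ is no exception, because it contains another subset of size $k$ and one of size $k+1$.

We first find the statements $\mathbf A\perp\mathbf B|\mathbf Z$ that hold in $q_*$. Because of the common bits, $\mathbf A$ and $\mathbf B$ cannot both meet $\mathbf Y$, so let $\mathbf A\subseteq\{X,T\}$. If $\mathbf B$ does not meet $\mathbf Y$, the statement is $X\perp T|\mathbf Z$, which holds by (5). Otherwise, let $t=|\mathbf Z\cap\mathbf Y|$ and $u=|\mathbf B\cap\mathbf Y|$. By (5), the statement holds iff none of $\xi_{t+1},\dots,\xi_{t+u}$ is a bit of $\mathbf A$. That is, it holds iff
$$u=1,\ \text{ and either }\mathbf A=\{T\}\text{ with }t\text{ even or }\mathbf A=\{X\}\text{ with }t\text{ odd}.\tag{6}$$

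Let $p_*=q_*\otimes q_*$ and $p_{\mathbf S}=q_*\otimes q_{\mathbf S}$, where each node is the pair of its values in two independent draws. A statement holds in such a product iff it holds in both factors (Geiger and Pearl 1993). So only a statement that holds in $q_*$ can distinguish $p_*$ from $p_{\mathbf S}$. Such a statement says that $\mathbf A\subseteq\{X,T\}$ has the same conditional entropy given $\mathbf Z$ as given $\mathbf{ZB}$. By (5), it can fail in $q_{\mathbf S}$ only if $\mathbf S$ is $\mathbf Z\cap\mathbf Y$ or $\mathbf{ZB}\cap\mathbf Y$. These two sets are equal or have consecutive sizes, so at most one $\mathbf S$ of odd size qualifies.

For $\mathbf Z\subseteq\mathbf Y$ and $Y_i\notin\mathbf Z$, the following hold in $p_{\mathbf S}$. In each case only the exception to (5) needs checking.

(a) $X\perp T|\mathbf Z$ iff $\mathbf Z\ne\mathbf S$. Indeed, $\mathbf S$ reveals $\xi_k+\xi_{k+1}$ but neither summand.

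(b) If $|\mathbf Z|$ is even, then $T\perp Y_i|\mathbf Z$. Indeed, $\xi_k+\xi_{k+1}$ is independent of $(T,\xi_1,\dots,\xi_{k-1})$.

(c) If $|\mathbf Z|$ is odd, then $X\perp Y_i|\mathbf Z$ iff $\mathbf Z\ne\mathbf S$. Indeed, adding $Y_i$ to $\mathbf S$ reveals $\xi_k$.

In $p_*$, the same statements hold without exception. By (a), the collection is hard, and its size is $2^{m-1}=2^{n-3}$.

To verify weak transitivity, let $\mathbf A\perp\mathbf B|\mathbf Z$ and $\mathbf A\perp\mathbf B|\mathbf ZV$ hold in $p_{\mathbf S}$. If the two sides are $X$ and $T$, then $V\in\mathbf Y$ and $\mathbf Z\ne\mathbf S$, so (b) or (c) gives the conclusion. Otherwise, both statements satisfy (6), and parity forces $V\notin\mathbf Y$. Hence $\mathbf AV=\{X,T\}$, $\mathbf B=\{Y_i\}$ and $\mathbf Z\subseteq\mathbf Y$. Moreover $\mathbf Z\ne\mathbf S$, by parity if $\mathbf A=\{T\}$ and by (c) if $\mathbf A=\{X\}$. Then $\mathbf A\perp V|\mathbf Z$ by (a). The same argument applies to $p_*$.

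Finally, each distribution is uniform on a binary linear space. Its conditionals given different values of $\mathbf Z$ are translates of each other, so they have the same independencies. □

We can now settle all sixteen combinations of the assumptions.

**Theorem 7** *Fix a subset of the four assumptions in section 2. Let $N$ be the least worst-case number of tests with which a deterministic method identifies $\mathbf R$ in all the distributions over $n$ nodes that satisfy this subset.*

1. *If the subset contains weak transitivity and at least one of strict positivity and composition, then $N\le n(n-1)/2$.*
2. *If it contains weak transitivity and neither of these, then $2^{n-3}\le N\le2^{n-2}+O(n\log n)$.*
3. *If it does not contain weak transitivity, then $2^{n-2}\le N\le2^{n-2}+O(n\log n)$.*

**Proof:** The first case follows from Theorem 5 and from Theorem 2 of Peña et al. (2006). The other upper bounds follow from Theorem 1, and the lower bound in the second case from Theorem 6. For the third, apply Theorem 2 with $n+1$ nodes and $r=n-1$, and marginalize $D$ out. The statements that do not mention $D$ are unchanged. So the result is a hard collection of size $2^{n-2}$ that satisfies all the assumptions except weak transitivity. □

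## 5 AN EXAMPLE

Consider Theorem 3 with the five nodes $T$, $W$, $X$, $Y_1$ and $Y_2$. The collection consists of $p_*$ and four distributions $p_{\mathbf S}$. In all five, $W$ depends on every other node given any set. Both methods of Peña et al. (2006) therefore declare $X$ relevant, which is wrong in $p_*$. Composition holds, and the error comes from weak transitivity: $X\perp T|W$ and $X\perp T|WY_1$ in $p_*$, although $Y_1$ depends on both $X$ and $T$ given $W$.

The hidden dependence need not be weak. Let $\mathbf S=\{Y_1\}$ and let $p(\tau=2)$ be close to one. Given $W=2$, we have $T=\sigma$ and
$$Y_1=\lambda E_1-\sigma,\qquad Y_2=\lambda E_1+E_2/\lambda,\qquad X=\lambda E_1+(E_2+E_3)/\lambda.$$
The case $W=-2$ is symmetric. As $\lambda$ grows, the accuracy of the best guess of $T$ from $Y_1$ tends to $2/3$, while the accuracy of the sign of $X-Y_1$ tends to one. Discarding $X$ would thus be a serious error, and a single test is all that tells this distribution from one where $X$ is irrelevant.

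The example also shows why a unique conditioning set does not by itself imply a lower bound. Keep only the equations (3), and let $\sigma$ be a standard Gaussian target. Then (4) still holds, but the distribution is Gaussian, and Theorem 4 finds $\mathbf R$ with $O(n^2)$ tests. The hardness comes from the remaining states of $W$, which make the answers to all the other tests the same for every $\mathbf S$.

## 6 CONCLUSIONS

Identifying the relevant nodes of a CG distribution takes $O(n^2)$ independence tests if all the discrete nodes are targets, and $\Theta(2^n)$ in the worst case if one of them is not. Among the assumptions of Peña et al. (2006), exactly two minimal subsets admit an efficient method: weak transitivity with strict positivity, and weak transitivity with composition.

Our lower bounds concern methods that access the distribution through independence tests, as all the methods in that paper do. They do not exclude methods that estimate parameters. Moreover, Theorem 2 uses exponentially many discrete states, while Theorem 3 relies on context-specific independencies. We do not know whether polynomially many tests suffice when the number of states is bounded and tests may be restricted to a single state. The case where all the discrete nodes are binary also remains open.
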